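# A Note on the E-value Representations of the BH, Storey and BC Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhang [2025] represented the Benjamini-Hochberg, Storey and Barber-Candès procedures, and flexible versions of the first and last, as the e-BH procedure applied to explicit e-values. We prove all of these results by one short argument. Its key is an auxiliary threshold, obtained by moving the "+1" in the estimated false discovery proportion from the numerator to the denominator. No martingale, binomial calculation or pairwise comparison of leave-one-out thresholds is needed. The argument also admits super-uniform null p-values in the result for Storey's procedure, and it repairs a step in the original treatment of the flexible Barber-Candès procedure.

*Keywords:* Barber-Candès procedure; E-values; False discovery rate; Leave-one-out analysis; Storey's procedure

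## 1 Introduction

Studies that test many hypotheses at once commonly guard against spurious findings by controlling the false discovery rate (FDR). Three standard tools are the Benjamini-Hochberg (BH) procedure [Benjamini and Hochberg, 1995], Storey's procedure [Storey et al., 2004] and the Barber-Candès (BC) procedure [Barber and Candès, 2015]. Each takes the largest threshold at which an estimate of the false discovery proportion stays below the target level.

The e-BH procedure [Wang and Ramdas, 2022] works with e-values instead. Ren and Barber [2024] recognized the BC procedure as an instance of it. Li and Zhang [2025] did the same for the BH and Storey procedures and for flexible BH and BC procedures. Ignatiadis et al. [2024] showed that every procedure already known to control the FDR has some representation of this kind.

Such a representation makes two claims: the rejection sets agree, and the proposed quantities are valid e-values. The first is immediate, and the work lies in the second. Li and Zhang [2025] use three separate arguments for it. Storey's procedure is handled by optional stopping and a binomial sum, and the flexible BH procedure by splitting on the number of rejections. The flexible BC procedure is handled by the method of Barber et al. [2020], which needs a lemma comparing the leave-one-out thresholds of two hypotheses.

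In this note, we replace the three arguments with a single inequality, Theorem 4, proved from first principles in Appendix A.1. We delete one p-value and compute a threshold from the others. If the deleted p-value is rejected at that threshold, the threshold is the procedure's own. If it instead counts toward the estimate of false discoveries, the threshold is an auxiliary one shared by all hypotheses. Summing over the hypotheses finishes the proof. Deleting a p-value is a classical device [Ferreira and Zwinderman, 2006], and a reduction to a shared threshold appears in Lee et al. [2026] for exchangeable scores. Appendix B gives a detailed comparison.

## 2 Preliminaries

### 2.1 False discovery rate

Let $p_1,\dots,p_n\in[0,1]$ be p-values for hypotheses $H_1,\dots,H_n$. Let $\mathcal H_0$ index the true nulls, put $n_0=|\mathcal H_0|$, and fix $\alpha\in(0,1)$. A rejection set $\mathcal S$ has false discovery proportion $\mathrm{FDP}=|\mathcal S\cap\mathcal H_0|/(1\vee|\mathcal S|)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. We call $p_i$ super-uniform if $P(p_i\le t)\le t$ for all $t\ge0$.

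**Assumption 1.** Each null p-value is independent of the vector of the other $n-1$ p-values.

This holds under Assumption 1 of Li and Zhang [2025].

### 2.2 The BH, Storey and BC procedures

Fix $\lambda\in[0,1)$. The three procedures reject the hypotheses whose p-values are at most, respectively,

$$T_{\mathrm{BH}}=\max\Big\{0<t\le1:\ \frac{nt}{1\vee\sum_j\mathbb 1\{p_j\le t\}}\le\alpha\Big\},\tag{1}$$

$$T_{\mathrm{ST}}=\max\Big\{0<t\le\lambda:\ \frac{n\pi_0^\lambda t}{1\vee\sum_j\mathbb 1\{p_j\le t\}}\le\alpha\Big\},\qquad \pi_0^\lambda=\frac{1+\sum_j\mathbb 1\{p_j>\lambda\}}{n(1-\lambda)},\tag{2}$$

$$T_{\mathrm{BC}}=\max\Big\{0<t<\tfrac12:\ \frac{1+\sum_j\mathbb 1\{1-p_j\le t\}}{1\vee\sum_j\mathbb 1\{p_j\le t\}}\le\alpha\Big\}.\tag{3}$$

For procedures of BC type, we ask only that each null p-value satisfy

$$P(p_i\le x)\le P(1-p_i\le x),\qquad 0\le x\le\tfrac12.\tag{4}$$

This is Condition (11) of Li and Zhang [2025].

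**Convention.** If a nonempty set $A$ of thresholds does not contain its supremum, $\max A$ stands for the left limit there. That is, $f(\max A)=\sup_{t\in A}f(t)$ for non-decreasing $f$. Weak inequalities and expectations pass to this monotone limit, so it can be treated as an ordinary point. If $A$ is empty, every indicator evaluated at $\max A$ is zero, as is every fraction with such a numerator.

The convention ensures that a threshold satisfies its defining inequality. The original proofs also use this property, and Example B.1 shows that it is necessary.

### 2.3 E-values and the e-BH procedure

Non-negative random variables $e_1,\dots,e_n$ form a set of e-values, also called compound e-values, if

$$\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le n.\tag{5}$$

Order them as $e_{(1)}\ge\dots\ge e_{(n)}$. Let $\hat k$ be the largest $k$ with $e_{(k)}\ge n/(\alpha k)$, or $0$ if there is none. The e-BH rejection set $\mathcal S_{\mathrm{eBH}}$ consists of the indices of the $\hat k$ largest values. We write $\mathcal S_{\mathrm{ST}}$, $\mathcal S_{\mathrm{FBH}}$ and so on for the other rejection sets, all at level $\alpha$.

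## 3 Connections between the classical procedures and e-BH

The e-values attached to (1)–(3) are

$$e_i^{\mathrm{BH}}=\frac{\mathbb 1\{p_i\le T_{\mathrm{BH}}\}}{T_{\mathrm{BH}}},\qquad e_i^{\mathrm{ST}}=\frac{\mathbb 1\{p_i\le T_{\mathrm{ST}}\}}{\pi_0^\lambda T_{\mathrm{ST}}},\qquad e_i^{\mathrm{BC}}=\frac{n\mathbb 1\{p_i\le T_{\mathrm{BC}}\}}{1+\sum_j\mathbb 1\{1-p_j\le T_{\mathrm{BC}}\}}.$$

Theorems 1–3 keep the numbering of Li and Zhang [2025], and Theorems 2 and 3 incorporate their Propositions 2–4. Those two theorems cover the BH and BC procedures, so we begin with Storey's.

**Theorem 1.** *With the e-values $e_i^{\mathrm{ST}}$, we have $\mathcal S_{\mathrm{eBH}}=\mathcal S_{\mathrm{ST}}$. If Assumption 1 holds and the null p-values are super-uniform, these e-values satisfy* (5) *and* $\mathrm{FDR}\le\alpha$.

*Proof.* Deferred to Appendix A.2. □

The original statement requires exactly uniform null p-values.

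## 4 The flexible procedures

### 4.1 The flexible BH procedure and its connection with e-BH

Let $\varphi_1,\dots,\varphi_n$ be strictly increasing, and let $g$ be positive and strictly increasing on $(0,1]$. Write $F_i$ for the inverse of $\varphi_i$. We use only that $F_i\ge0$ and that $\varphi_i(p)\le t$ implies $p\le F_i(t)$. The flexible BH (FBH) procedure rejects $H_i$ when $\varphi_i(p_i)\le T_{\mathrm{FBH}}$. Its threshold and e-values are

$$T_{\mathrm{FBH}}=\max\Big\{0<t\le1:\frac{ng(t)}{1\vee\sum_j\mathbb 1\{\varphi_j(p_j)\le t\}}\le\alpha\Big\},\qquad e_i=\frac{\mathbb 1\{\varphi_i(p_i)\le T_{\mathrm{FBH}}\}}{g(T_{\mathrm{FBH}})}.\tag{6}$$

**Theorem 2.** *With the e-values* (6)*, we have $\mathcal S_{\mathrm{eBH}}=\mathcal S_{\mathrm{FBH}}$. If Assumption 1 holds and the null p-values are super-uniform, then $\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le nC$ and $\mathrm{FDR}\le C\alpha$, where*

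$$C=\sum_{i\in\mathcal H_0}\sup_{t\in\mathcal C_\alpha}\frac{F_i(t)}{ng(t)},\qquad \mathcal C_\alpha=\{0<t\le1:g(t)\le\alpha\}.$$

*Moreover, $C\le1$ if $g=n^{-1}\sum_jF_j$ and $F_j=w_jh$ for constants $w_j>0$ and a common function $h$.*

Taking $g$ and every $\varphi_i$ to be the identity gives the BH procedure, with $C=n_0/n$.

### 4.2 The flexible BC procedure and its connection with e-BH

Now let each $\varphi_i$ be non-decreasing and continuous, and fix $T_{\mathrm{up}}<\min_i\varphi_i(1/2)$. The flexible BC (FBC) procedure rejects $H_i$ when $\varphi_i(p_i)\le T_{\mathrm{FBC}}$, where

$$T_{\mathrm{FBC}}=\max\Big\{0<t\le T_{\mathrm{up}}:\frac{1+\sum_j\mathbb 1\{\varphi_j(1-p_j)\le t\}}{1\vee\sum_j\mathbb 1\{\varphi_j(p_j)\le t\}}\le\alpha\Big\}.$$

Its e-values are

$$e_i=\frac{n\mathbb 1\{\varphi_i(p_i)\le T_{\mathrm{FBC}}\}}{1+\sum_j\mathbb 1\{\varphi_j(1-p_j)\le T_{\mathrm{FBC}}\}}.\tag{7}$$

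**Theorem 3.** *With the e-values* (7)*, we have $\mathcal S_{\mathrm{eBH}}=\mathcal S_{\mathrm{FBC}}$. If Assumption 1 holds and the null p-values satisfy* (4)*, these e-values satisfy* (5) *and* $\mathrm{FDR}\le\alpha$. *The same is true of the BC procedure with the e-values $e_i^{\mathrm{BC}}$.*

*Proofs of Theorems 2 and 3.* Deferred to Appendix A.2. □

### 4.3 A unified inequality

Let $\mathcal D\subset(0,\infty)$ be a bounded interval, and let $c$ be a deterministic, positive, bounded, non-decreasing function on $\mathcal D$. To each hypothesis attach two indicators $R_i(t)$ and $B_i(t)$. They depend on the data only through $p_i$, are non-decreasing in $t\in\mathcal D$, and are never both equal to one.

Here $R_i$ records a rejection, and $B_i$ records a contribution to the estimate of false discoveries. Put $R=\sum_iR_i$ and $B=\sum_iB_i$. The procedure rejects $H_i$ when $R_i(T)=1$, with threshold and e-values

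$$T=\max\Big\{t\in\mathcal D:\ c(t)\,\frac{1+B(t)}{1\vee R(t)}\le\alpha\Big\},\qquad e_i=\frac{nR_i(T)}{c(T)\{1+B(T)\}}.\tag{8}$$

Table 1 puts all five procedures in this form.

| method | $\mathcal D$ | $c(t)$ | $R_i(t)$ | $B_i(t)$ |
|---|---|---|---|---|
| BH | $(0,1]$ | $nt$ | $\mathbb 1\{p_i\le t\}$ | $0$ |
| FBH | $\mathcal C_\alpha$ | $ng(t)$ | $\mathbb 1\{\varphi_i(p_i)\le t\}$ | $0$ |
| ST | $(0,\lambda]$ | $t/(1-\lambda)$ | $\mathbb 1\{p_i\le t\}$ | $\mathbb 1\{p_i>\lambda\}$ |
| BC | $(0,1/2)$ | $1$ | $\mathbb 1\{p_i\le t\}$ | $\mathbb 1\{1-p_i\le t\}$ |
| FBC | $(0,T_{\mathrm{up}}]$ | $1$ | $\mathbb 1\{\varphi_i(p_i)\le t\}$ | $\mathbb 1\{\varphi_i(1-p_i)\le t\}$ |

Table 1: The five procedures as instances of (8).

Moving the "+1" in (8) to the denominator gives the auxiliary threshold

$$T^*=\max\Big\{t\in\mathcal D:\ c(t)\,\frac{B(t)}{1+R(t)}\le\alpha\Big\}.$$

**Theorem 4.**

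(i) *With the e-values* (8)*, we have $\mathcal S_{\mathrm{eBH}}=\{i:R_i(T)=1\}$ and $\mathrm{FDP}\le(\alpha/n)\sum_{i\in\mathcal H_0}e_i$.*

(ii) *Suppose that Assumption 1 holds and that, for some constants $a_i\ge0$,*

$$\mathbb E[R_i(t)]\le c(t)\big\{a_i+\mathbb E[B_i(t)]\big\},\qquad i\in\mathcal H_0,\ t\in\mathcal D.\tag{9}$$

*Then*

$$\frac1n\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le\sum_{i\in\mathcal H_0}a_i+\mathbb E\left[\frac{\sum_{i\in\mathcal H_0}B_i(T^*)}{1\vee B(T^*)}\right].\tag{10}$$

*Proof.* Deferred to Appendix A.1. □

The last term of (10) is at most one, and it vanishes when $B\equiv0$.

# Appendices

## A Proofs of the main results

### A.1 Proof of Theorem 4

*Proof.* (i) Let $k=R(T)$. If $k=0$, every $e_i$ is zero and both claims hold. Otherwise, exactly $k$ of the $e_i$ are nonzero, and by (8) each of these is at least $n/(\alpha k)$. Hence $\hat k=k$ and the rejection sets agree. Summing $R_i(T)/k\le\alpha e_i/n$ over $\mathcal H_0$ bounds the FDP.

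(ii) Fix $i\in\mathcal H_0$, and write $R_{-i}=R-R_i$ and $B_{-i}=B-B_i$. Consider the three ratios

$$\frac{1+B(t)}{1\vee R(t)},\qquad\frac{1+B_{-i}(t)}{1+R_{-i}(t)},\qquad\frac{B(t)}{1+R(t)}.$$

For each, take the largest $t\in\mathcal D$ at which it is at most $\alpha/c(t)$. The first gives $T$ and the third gives $T^*$. Call the middle threshold $T_i$, and put $N_i=1+B_{-i}(T_i)$.

On the set $\{t:R_i(t)=1\}$ we have $B_i(t)=0$, so the first two ratios are equal there. This set is a final segment of $\mathcal D$. Therefore either neither of $T$ and $T_i$ lies in it, or both do and $T=T_i$. Likewise, the last two ratios are equal on the final segment $\{t:B_i(t)=1\}$. So either neither of $T_i$ and $T^*$ lies in that segment, or both do and $T_i=T^*$. Consequently,

$$\frac{e_i}{n}=\frac{R_i(T_i)}{c(T_i)N_i},\qquad\frac{B_i(T_i)}{N_i}=\frac{B_i(T^*)}{1\vee B(T^*)}.\tag{A.1}$$

Condition on $(p_j)_{j\ne i}$. This fixes $T_i$ and $N_i\ge1$, and by Assumption 1 it leaves the law of $p_i$ unchanged. We may therefore apply (9) at $t=T_i$, which gives

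$$\frac{\mathbb E[e_i]}{n}=\mathbb E\left[\frac{R_i(T_i)}{c(T_i)N_i}\right]\le\mathbb E\left[\frac{a_i+B_i(T_i)}{N_i}\right]\le a_i+\mathbb E\left[\frac{B_i(T^*)}{1\vee B(T^*)}\right].$$

Summing over $i\in\mathcal H_0$ proves (10). □

### A.2 Proofs of Theorems 1–3

*Proof.* We apply Theorem 4 to the rows of Table 1. Part (i) identifies the rejection sets and turns each bound on $\sum_{i\in\mathcal H_0}\mathbb E[e_i]$ into the stated FDR bound. It remains to check that $R_i$ and $B_i$ are never both one, and that (9) holds at a fixed $t$.

*Theorem 1.* Since $t\le\lambda$, the events $p_i\le t$ and $p_i>\lambda$ are disjoint. For a null $i$,
$$\mathbb E[R_i(t)]\le t=c(t)(1-\lambda)\le c(t)\,\mathbb E[B_i(t)].$$
Thus (9) holds with $a_i=0$, and (10) gives (5).

*Theorem 2.* Since $R\le n$, every $t$ satisfying the inequality in (6) lies in $\mathcal C_\alpha$, so we may take $\mathcal D=\mathcal C_\alpha$. Here $B\equiv0$, and $\mathbb E[R_i(t)]\le F_i(t)$ for a null $i$. Thus (9) holds with $a_i=\sup_{t\in\mathcal C_\alpha}F_i(t)/\{ng(t)\}$, and the right side of (10) equals $C$. In the special case stated, $a_i=w_i/\sum_jw_j$, so $C\le1$.

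*Theorem 3.* For the BC procedure, let $\varphi_i$ be the identity. Every $t\in\mathcal D$ satisfies $t<\varphi_i(1/2)$. By monotonicity and continuity, $\{p\in[0,1]:\varphi_i(p)\le t\}$ is either empty or an interval $[0,x]$ with $x<1/2$. In the first case, $R_i(t)=B_i(t)=0$. In the second, $R_i(t)=\mathbb 1\{p_i\le x\}$ and $B_i(t)=\mathbb 1\{1-p_i\le x\}$. These are never both one, and (4) gives (9) with $a_i=0$. Now (10) gives (5). □

## B Additional discussions

### B.1 Relation to earlier proofs

**Remark B.1 (borrowed ideas).** Part (i) of Theorem 4 is the argument of Ren and Barber [2024, Theorem 1], also used by Li and Zhang [2025]. The form (8) refines the unified description in Section 4.5 of the latter paper.

The first identity in (A.1) is the familiar step of replacing $p_i$ by zero; see Ferreira and Zwinderman [2006] and Wang [2022]. For Storey's procedure, Benjamini et al. [2006] combine a leave-one-out step with a binomial moment bound. Zhao and Zhou [2024] and Ignatiadis et al. [2026] observe that it is easier to bound the sum over the nulls. Restricted to the BH, FBH or Storey procedure alone, our proof is an argument of this known kind.

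The simplification lies in the BC and FBC cases. They become as short as the others, and one proof serves all five procedures.

**Remark B.2 (the shared threshold).** Barber and Candès [2015] analyze their procedure with a supermartingale and optional stopping. Barber et al. [2020] avoid martingales by deleting the sign of one statistic and keeping its magnitude, which here is $\min(p_i,1-p_i)$. To sum the resulting terms, they need their Lemma 6 on pairs of leave-one-out thresholds. Li and Zhang [2025] extend that lemma in their Proposition A.2 and follow it with a case analysis. The second identity in (A.1) replaces both steps.

The closest device we know is in Lee et al. [2026, Appendix D.1]. They validate compound e-values for competition-based tests using hypothesis-specific thresholds that reduce to a common one when a control wins. Their test and control scores are exchangeable under the null. With one control per hypothesis, this corresponds to exactly symmetric null p-values, whereas Theorem 3 assumes only (4).

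**Remark B.3 (why $p_i$ is deleted entirely).** Keeping $\min(p_i,1-p_i)$ requires the tail comparison to hold conditionally on that quantity. Section B.5 of Li and Zhang [2025] infers this conditional comparison from (4), but the inference fails in general.

For example, let $p_i$ equal $0.3$ with probability $0.3$ and $1$ otherwise. Then (4) holds. Given $\min(p_i,1-p_i)=0.3$, however, the event $p_i\le0.3$ has probability one and the event $1-p_i\le0.3$ has probability zero. Our $T_i$ does not involve $p_i$, so (4) suffices and their Proposition 4 holds under its stated hypothesis.

### B.2 The threshold convention

Li and Zhang [2025] define their thresholds as suprema. For the BH and Storey procedures, and for the FBH procedure with continuous $g$, the supremum is attained whenever the set is nonempty, because the numerator is continuous and the denominator is non-decreasing. For the BC and FBC procedures it need not be attained. Their proofs treat it as attained (Sections A.3 and B.7), and without such a reading the equivalence is false.

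**Example B.1.** Take $\alpha=1/2$ and p-values $(0.01,0.01,0.9)$. The set in (3) is $[0.01,0.1)$, and the BC procedure rejects $H_1$ and $H_2$. Evaluating at $t=0.1$ gives the e-values $(3/2,3/2,0)$, from which e-BH rejects nothing. The left limit gives $(3,3,0)$, from which e-BH rejects $H_1$ and $H_2$.

**Remark B.4.** Suppose that almost surely no $\varphi_i(p_i)$ equals any $\varphi_j(1-p_j)$. An unattained supremum is either a jump point of $B$ or, for BC, the endpoint $1/2$. In neither case does $R$ jump there. Evaluating at the supremum therefore leaves the BC or FBC rejection set unchanged and can only decrease the e-values. Hence (5) and the FDR bound in Theorem 3 hold for that version too.
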